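# The exact pointwise risk in density estimation when the smoothness tends to infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

A density is estimated at a point over the Sobolev-type classes $W(\beta,p,L)$ and $M(\beta,p,L)$, while $\beta$ tends to infinity with the sample size $n$, at any speed. We find the exact asymptotic minimax risk. The limiting class consists of the densities with spectrum in $[-1,1]$, and its minimax mean squared error is

$$\frac{3+2\sqrt3}{48\pi^2\,n}-\frac{1}{2\pi^2}\sqrt{\frac{55+32\sqrt3}{240}}\;\frac{1+o(1)}{n^{3/2}}.$$

The sinc kernel misses the leading constant. We give a kernel attaining it and the least favourable density, both in closed form. Adaptation to all $\beta\ge\beta_n$ is free if $\beta_n\gg\log n$, costs a constant factor if $\beta_n\sim c\log n$, and costs a loss in rate if $\beta_n\ll\log n$.

Keywords: nonparametric density estimation, exact constants, Sobolev classes, band-limited densities, adaptivity

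## 1 Introduction

### 1.1 Large smoothness

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R$. The quantity to be estimated is $f(x_0)$. All our classes are translation invariant, so we take $x_0=0$. For a fixed $q>1$, a class $H_\beta$ and a normalization $\psi>0$, put

$$R_{n,\beta}(\hat f_n,\psi,H_\beta)=\sup_{f\in H_\beta}\psi^{-q}E_f|\hat f_n-f(0)|^q .$$

Write $\mathcal Ff(u)=\int f(x)e^{-iux}dx$. The class $H_\beta$ consists of the continuous densities with $N_\beta(f)\le L$, in one of the two setups of Butucea [4]:

- $H_\beta=W(\beta,p,L)$, where $\beta$ is an integer, $1<p<\infty$ and $N_\beta(f)=\|f^{(\beta)}\|_p$. We set $\tilde\beta=\beta-1/p+1/2$.
- $H_\beta=M(\beta,p,L)$, where $\beta$ is real, $2\le p<\infty$ and $N_\beta(f)=\||u|^\beta\mathcal Ff\|_p$. We set $\tilde\beta=\beta+1/p-1/2$.

For fixed $\beta$ the optimal rate is $(T_{n,\beta}/n)^{1/2}$, where

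$$T_{n,\beta}=n^{1/(2\tilde\beta)}$$

is the inverse of the optimal bandwidth.

In [4], $\beta$ is unknown and lies in a grid whose largest point tends to infinity with $n$. A logarithm is lost at every point except this last one. The hypotheses of [4] force the last point to be $o(\sqrt{\log n})$, so that the bandwidth still tends to zero.

We ask what happens when it is allowed to grow freely. *What is the minimax risk for an arbitrary sequence $\beta_n\to\infty$, and from which speed on does adaptation become possible?*

When $\beta_n$ is of order $\log n$ or larger, the bandwidth no longer shrinks. The variance of a kernel estimator then depends on the whole density, and the constraints $f\ge0$, $\int f=1$ determine the best kernel.

Let $\mathcal E_T$ be the space of real, continuous, integrable functions whose Fourier transform vanishes outside $[-T,T]$. We complete both scales by

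$$H_\infty=\Big\{f\in\mathcal E_1: f\ge0,\ \int f=1\Big\},\qquad T_{n,\infty}=1.$$

**Remark 1.1** *By Lemmas 3.4 and 3.5, a density belongs to $H_\beta$ for all large $\beta$ if and only if it belongs to $H_\infty$, whatever $p$ and $L$ are. Results for $H_\infty$ extend to the spectrum $[-\Omega,\Omega]$ by scaling, which multiplies squared risks by $\Omega^2$.*

### 1.2 Previous results

For fixed smoothness, optimal pointwise kernels were studied by Sacks and Ylvisaker [19], and affine estimators are minimax up to a bounded factor (Donoho and Liu [9]). The logarithmic price of adaptation was found by Lepskii [17], see also Brown and Low [3]. Exact constants for the adaptive problem on $\mathbb L_2$ Sobolev classes are due to Tsybakov [20] in white noise and to Butucea [5] for densities. Efficient pointwise estimators of analytic densities were given by Golubev and Levit [12] and Belitser [2]. In all these results the bandwidth tends to zero.

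For band-limited densities, Davis [7] obtained the parametric rate with the sinc kernel. Ibragimov and Hasminskii [16] proved that the minimax *integrated* squared error over $H_\infty$ is asymptotic to $1/(\pi n)$. This is the closest earlier result. The sinc estimator attains that constant, and further arguments in its favour are given in [6] and [11]. Agarwal, Chen and Sarma [1] study a likelihood method. We know of no earlier determination of the pointwise minimax constant, either for $H_\infty$ or in the transition to it.

Several ideas below are borrowed. Our kernels are modelled on the reproducing kernels of de Branges spaces [8], although no result of that theory is used. The shrinkage factor in Remark 2.2 is the one of Hodges and Lehmann [14]. Second-order minimaxity was developed by Levit [18].

## 2 Results

**Assumption (S)** The sequence $\beta_n$ takes values in $[2,\infty]$ and tends to infinity. In the setup $W$, all finite values of the smoothness are integers. We write $T_n=T_{n,\beta_n}$.

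For $T\ge1$ and $0\le t\le1$, define

$$v(T,t)=\frac1{4\pi^2}\Big\{2(T-1)t+t(1-t)+\sqrt{t(1-t)/3}\Big\},\qquad V(T)=\max_{0\le t\le1}v(T,t).\tag{2.1}$$

The maximum is attained at a unique point $t_T\in(0,1)$. The function $V$ is continuous and increasing. We have $t_1=1/2$ and

$$\sigma^2:=4\pi^2V(1)=\frac14+\frac1{2\sqrt3},\qquad 2T-2\le4\pi^2V(T)\le2T-2+\sigma^2.\tag{2.2}$$

Let $m_q$ be the $q$-th absolute moment of the standard normal law, and put

$$\psi_{n,\beta}=m_q^{1/q}\big(V(T_{n,\beta})/n\big)^{1/2}.$$

### 2.1 The kernels

Let $A(y)=\sin y/y$. For $r>0$ put $t(r)=3/(3+r^2)$ and $U_r=A+irA'$, and define

$$f_r(x)=\frac{t(r)}{2\pi}\,|U_r(x/2)|^2,\qquad K_{T,r}(x)=\frac1{\pi x}\,\mathrm{Im}\,\frac{e^{i(T-1/2)x}}{U_r(x/2)}.\tag{2.3}$$

Since $\int A^2=\pi$ and $\int A'^2=\pi/3$, the function $f_r$ belongs to $H_\infty$, and $2\pi f_r(0)=t(r)$. Define $r_T$ by $t(r_T)=t_T$.

For $T=1$ we get $r_1=\sqrt3$, and we write $f^*=f_{\sqrt3}$, $K^*=K_{1,\sqrt3}$. With $y=x/2$,

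$$f^*(x)=\frac{A(y)^2+3A'(y)^2}{4\pi},\qquad K^*(x)=\frac{A(y)\sin y-\sqrt3\,A'(y)\cos y}{2\pi y\,\big(A(y)^2+3A'(y)^2\big)}.$$

The kernel $K^*$ is bounded but does not tend to zero at infinity. The corresponding estimator is

$$f_n^*=\frac1n\sum_{i=1}^nK^*(X_i).$$

### 2.2 Statement of results

The other results rest on the following identities. They show that, on $H_\infty$, the variance of $K_{T,r}(X_1)$ depends on $f$ only through $f(0)$.

**Theorem 2.1** *For all $T\ge1$ and $r>0$,*

$$\int gK_{T,r}=g(0),\qquad g\in\mathcal E_T,\tag{2.4}$$

$$\int gK_{T,r}^2=\frac1{8\pi^2r}\int g+\frac{g(0)}{2\pi}\Big(2T-1+\frac r6-\frac1{2r}\Big),\qquad g\in\mathcal E_1.\tag{2.5}$$

**Remark 2.2** *In particular, $f_n^*$ is unbiased on $H_\infty$, with variance $n^{-1}\{V(1)-(f(0)-\frac1{4\pi})^2\}$. It follows that the estimator*

$$\frac1{4\pi}+\frac{\sqrt n}{1+\sqrt n}\Big(f_n^*-\frac1{4\pi}\Big)$$

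*has mean squared error exactly $V(1)/(1+\sqrt n)^2$, for every $n$ and every $f\in H_\infty$.*

**Theorem 2.3** *Under **Assumption (S)**, in both setups,*

$$\lim_{n\to\infty}\inf_{\hat f_n}R_{n,\beta_n}(\hat f_n,\psi_{n,\beta_n},H_{\beta_n})=1.$$

For example, if $\beta_n\sim c\log n$, the minimax mean squared error is asymptotic to $V(e^{1/(2c)})/n$, for both scales and all $p$ and $L$.

**Remark 2.4** *Under the density $A(x/2)^2/(2\pi)\in H_\infty$, the kernel $\sin(Tx)/(\pi x)$ has variance $(2T-4/3)/(4\pi^2)$, by Parseval's formula. By (2.2) this exceeds $V(T)$ for every $T$, and by more than 23% for $T=1$. The kernels of [4], with Fourier transform $1/(1+|u|^{p\beta})$, converge in $\mathbb L_2$ to the sinc kernel as $\beta\to\infty$. With the bandwidth $1/T_n$, neither choice is asymptotically minimax for squared error when $T_n$ stays bounded.*

**Theorem 2.5** *Let $\mu=(55+32\sqrt3)/240$. Then*

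$$\inf_{\hat f_n}\sup_{f\in H_\infty}E_f\big(\hat f_n-f(0)\big)^2=\frac1{4\pi^2}\Big(\frac{\sigma^2}n-\frac{2\sqrt\mu}{n^{3/2}}\Big)+o(n^{-3/2}).$$

Since $\mu>\sigma^4$, the constant-risk estimator of Remark 2.2 is not second-order minimax.

We measure the price of adaptation over the half-line $\beta\ge\beta_n$ by

$$\mathcal A_n=\inf_{\hat f_n}\ \sup_{\beta_n\le\beta\le\infty}R_{n,\beta}(\hat f_n,\psi_{n,\beta},H_\beta).$$

**Theorem 2.6** *Let **Assumption (S)** hold and $\beta_n/\log n\to c\in[0,\infty]$.*

1. *If $c=\infty$, then $\mathcal A_n\to1$.*
2. *If $0<c<\infty$ and $T=e^{1/(2c)}$, then*
$$1<\liminf\mathcal A_n\le\limsup\mathcal A_n\le\big(V(T)/V(1)\big)^{q/2}.$$
*Moreover, every estimator with $\limsup R_{n,\infty}(\hat f_n,\psi_{n,\infty},H_\infty)\le1$ has $R_{n,\beta_n}(\hat f_n,\psi_{n,\beta_n},H_{\beta_n})\to\infty$.*
3. *If $c=0$, then $\mathcal A_n\to\infty$.*

We do not identify the exact price in case 2.

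Section 3 proves Theorem 2.1 and the upper bounds in Theorems 2.3 and 2.5. Section 4 proves the matching lower bounds, and Section 5 proves Theorem 2.6.

## 3 Upper bounds

The letter $C$ denotes constants that do not depend on $n$, $\beta$ or $f$.

### 3.1 Auxiliary results

Fix $r>0$ and put $\kappa=1/r-1$ and $\Phi(z)=e^{-iz/2}/U_r(z/2)$. Thus $K_{T,r}(x)=\mathrm{Im}(e^{iTx}\Phi(x))/(\pi x)$, with $\Phi(0)=1$ and $\Phi'(0)=i(r/6-1/2)$.

**Lemma 3.1** *The function $U_r$ has no zero in the closed upper half-plane, and $|\Phi(z)|\le C(1+|z|)$ there. For real $x$,*

$$|\Phi(x)|^2=\frac{x^2}{4r}+\mathrm{Re}\big[(1+i\kappa x/2)e^{ix}\Phi(x)\big].\tag{3.1}$$

**Proof.** The zeros of $A$ are real and simple, so $U_r$ has no real zero. For $\mathrm{Im}\,y>0$, the function

$$\frac{A'(y)}{A(y)}=\sum_{k\ge1}\Big(\frac1{y-k\pi}+\frac1{y+k\pi}\Big)$$

has negative imaginary part, so $\mathrm{Re}(U_r/A)>1$. For $\mathrm{Im}\,y\ge0$ and $|y|\to\infty$,

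$$ye^{iy}U_r(y)=\frac i2\big[1+r+(r-1)e^{2iy}\big]+O(1/|y|).$$

The main term has modulus at least $\min(1,r)$. This gives the bound on $\Phi$.

For real $y$ we have $e^{iy}=A+yA'+iyA$, and hence

$$e^{iy}\overline{U_r}=A^2+(1+r)yAA'+i\,(yA^2-rAA'-ryA'^2).$$

Using $\kappa r=1-r$, we obtain

$$\frac{y^2}r|U_r|^2+\mathrm{Re}\big[(1+i\kappa y)e^{iy}\overline{U_r}\big]=(A+yA')^2+y^2A^2=1.$$

Division by $|U_r|^2$ gives (3.1), with $x=2y$. $\square$

The lemma shows that $f_r(x)\ge C^{-1}(1+x^2)^{-1}$. It also shows that $K_{T,r}$ is bounded, uniformly for $T$ in a bounded set.

**Lemma 3.2** *Let $g\in\mathcal E_T$. Let $h$ be analytic in a neighbourhood of the closed upper half-plane, with $|h(z)|\le C(1+|z|)e^{-T\,\mathrm{Im}z}$ for $\mathrm{Im}\,z\ge0$. Then*

$$\mathrm{p.v.}\int\frac{g(x)h(x)}x\,dx=i\pi g(0)h(0).$$

**Proof.** By Fourier inversion, $g$ is entire and $g(z)=O(e^{T|\mathrm{Im}z|})$. Replace $h(z)$ by $h(z)(1-i\varepsilon z)^{-2}$ with $\varepsilon>0$. The integrand becomes $O(|z|^{-2})$ in the upper half-plane, and the formula follows from Cauchy's theorem on a half-disc indented at $0$. Now let $\varepsilon\to0$. Dominated convergence applies on $|x|\ge1$ because $g$ is integrable. On $|x|\le1$ the change in the integrand is $O(\varepsilon)$. $\square$

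**Proof of Theorem 2.1.** For (2.4), apply Lemma 3.2 with $h(z)=e^{iTz}\Phi(z)$ and take imaginary parts.

For (2.5), combine $(\mathrm{Im}\,w)^2=(|w|^2-\mathrm{Re}\,w^2)/2$ with (3.1). This gives

$$K_{T,r}(x)^2=\frac1{8\pi^2r}+\frac{\mathrm{Re}\,\Psi(x)}{2\pi^2x^2},\qquad\Psi(z)=(1+i\kappa z/2)e^{iz}\Phi(z)-e^{2iTz}\Phi(z)^2.$$

We have $\Psi(0)=0$ and $\Psi'(0)=-i\big(2T-1+\frac r6-\frac1{2r}\big)$. In the upper half-plane, $|\Psi(z)|\le C(1+|z|)^2e^{-\mathrm{Im}z}$. Apply Lemma 3.2 to $g\in\mathcal E_1$ and $h(z)=\Psi(z)/z$, and take real parts. $\square$

**Lemma 3.3**

1. *If $f\in\mathcal E_1$, $f\ge0$ and $\int f\le1$, then $f(0)\le1/(2\pi)$ and $\int fK_{T,r_T}^2-f(0)^2\le V(T)$.*
2. *The function $f_rK_{T,r}$ belongs to $\mathcal E_T$, and*
$$\mathrm{Var}_{f_r}K_{T,r}(X_1)=f_r(0)\big(K_{T,r}(0)-f_r(0)\big)=v(T,t(r)).\tag{3.2}$$

**Proof.** 1. For $g=f$ the right side of (2.5) is nonnegative. Multiplying it by $r$ and letting $r\to0$ gives $s:=2\pi f(0)\le1$. Next, (2.5) yields

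$$4\pi^2\Big(\int fK_{T,r}^2-f(0)^2\Big)\le2(T-1)s+s(1-s)+\frac{1-s}{2r}+\frac{rs}6,\tag{3.3}$$

with equality if $\int f=1$. The sum of the last two terms is affine in $s$. It is at least $\sqrt{s(1-s)/3}$, with equality at $s=t(r)$. So the right side of (3.3) is a concave function of $s$, tangent to $4\pi^2v(T,\cdot)$ at $t(r)$. For $r=r_T$ its derivative there is zero, and its maximum is $4\pi^2V(T)$.

2. The function $f_rK_{T,r}$ is a constant multiple of

$$x^{-1}\big[A(x/2)\sin((T-\tfrac12)x)-rA'(x/2)\cos((T-\tfrac12)x)\big].$$

This is entire, of exponential type at most $T$, and $O(x^{-2})$ on the real line. It belongs to $\mathcal E_T$ by the Paley–Wiener theorem. Applying (2.4) to it gives the first equality in (3.2). The case of equality in (3.3) gives the value $v(T,t(r))$. $\square$

For $\lambda>1$, choose a real even Schwartz function $S$ such that $0\le\mathcal FS\le1$, $\mathcal FS=1$ on $[-1,1]$ and $\mathcal FS=0$ outside $[-\lambda,\lambda]$. For any function $G$ and $b>0$, write $G_b(x)=bG(bx)$.

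**Lemma 3.4** *Let $2\le\beta<\infty$.*

1. *If $f\in H_\beta$, then $\|f-f*S_b\|_\infty\le C\beta^2b^{1/2-\tilde\beta}$, where $C$ depends only on $S$, $p$ and $L$.*
2. *If $g\in\mathcal E_T$, then $N_\beta(g)\le\varepsilon_\beta T^{\tilde\beta+1/2}\|g\|_1$, where $\varepsilon_\beta$ does not depend on $g$ or $T$, and $\varepsilon_\beta\to0$ as $\beta\to\infty$.*

**Proof.** Let $1/p+1/p'=1$.

1. In the setup $M$, Hölder's inequality gives

$$\|f-f*S_b\|_\infty\le\int_{|u|>b}|\mathcal Ff|\le Cb^{1/p'-\beta}.$$

In the setup $W$, define $G$ by $\mathcal FG(u)=(1-\mathcal FS(u))/(iu)^\beta$. This transform vanishes on $[-1,1]$. Both it and its second derivative have $\mathbb L_1$ norm at most $C\beta^2$. Hence $|G(x)|\le C\beta^2/(1+x^2)$. Since $f-f*S_b=b^{-\beta}f^{(\beta)}*G_b$, Hölder's inequality gives the bound $Lb^{1/p-\beta}\|G\|_{p'}$.

2. In the setup $M$, the inequality $|\mathcal Fg|\le\|g\|_1$ gives the claim with $\varepsilon_\beta=(2/(p\beta+1))^{1/p}$. In the setup $W$, Bernstein's inequality gives $\|g^{(\beta)}\|_1\le T^\beta\|g\|_1$, and Fourier inversion gives $\|g^{(\beta)}\|_\infty\le T^{\beta+1}\|g\|_1/(\beta+1)$. Interpolation gives the claim with $\varepsilon_\beta=(\beta+1)^{-1/p'}$. $\square$

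Put $\bar H_n=\bigcup_{\beta_n\le\beta\le\infty}H_\beta$.

**Lemma 3.5** *Under **Assumption (S)**, every sequence $g_n\in\bar H_n$ is uniformly bounded. It has a subsequence converging locally uniformly to some $f\in\mathcal E_1$ with $f\ge0$ and $\int f\le1$. Moreover,*

$$\limsup_{n\to\infty}\sup_{f\in\bar H_n}\|f\|_\infty\le\frac1{2\pi}.$$

**Proof.** For every $\lambda>1$, Lemma 3.4 gives $\|g_n-g_n*S_\lambda\|_\infty\to0$. (The difference is zero if $g_n\in H_\infty$.) The functions $g_n*S_\lambda$ and their derivatives are uniformly bounded. The Arzelà–Ascoli theorem therefore gives a locally uniform limit $f\ge0$ along a subsequence, and $\int f\le1$ by Fatou's lemma.

By dominated convergence $f=f*S_\lambda$. So $f\in\mathcal E_{\lambda^2}$ for every $\lambda>1$, that is, $f\in\mathcal E_1$. The last assertion follows from translation invariance and Lemma 3.3. $\square$

### 3.2 Proof of the upper bound in Theorem 2.3

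We prove the stronger statement

$$\limsup_{n\to\infty}\inf_{\hat f_n}\sup_{f\in\bar H_n}\psi_{n,\beta_n}^{-q}E_f|\hat f_n-f(0)|^q\le1.\tag{3.4}$$

Passing to subsequences, we may assume that $T_n\to T\in[1,\infty]$. Fix $\lambda>1$. Since $T_n^{1/2-\tilde\beta}\le(T_n/n)^{1/2}$ for finite $\beta\ge\beta_n$, Lemma 3.4 gives

$$\sup_{f\in\bar H_n}\|f-f*S_{\lambda T_n}\|_\infty=o\big((T_n/n)^{1/2}\big).\tag{3.5}$$

We use an estimator $n^{-1}\sum_iK(X_i)$.

*Case $T<\infty$.* Put $T'=\lambda^3T+\lambda-1$ and $\chi(x)=A((\lambda-1)x/2)^2$. Take $K=\chi K_{T',r_{T'}}$, which is bounded and integrable.

For large $n$, the function $\chi\cdot(f*S_{\lambda T_n})$ belongs to $\mathcal E_{T'}$. By (2.4),

$$\int K\cdot(f*S_{\lambda T_n})=(f*S_{\lambda T_n})(0).$$

The bias is thus at most $(1+\|K\|_1)\|f-f*S_{\lambda T_n}\|_\infty=o(n^{-1/2})$, uniformly on $\bar H_n$.

If $g_n\in\bar H_n$ converges to $f$ as in Lemma 3.5, then

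$$\mathrm{Var}_{g_n}K(X_1)\to\int fK^2-f(0)^2\le V(T'),$$

by $|\chi|\le1$ and Lemma 3.3. Hence $\sup_{f\in\bar H_n}\mathrm{Var}_fK(X_1)\le(1+o(1))s_n^2$ with $s_n^2=V(T')$.

*Case $T=\infty$.* Take $K=S_{\lambda T_n}$. The bias is bounded by (3.5). By Lemma 3.5, uniformly on $\bar H_n$,

$$\mathrm{Var}_fK(X_1)\le\|f\|_\infty\,\lambda T_n\|S\|_2^2\le(1+o(1))s_n^2,\qquad s_n^2=\frac{\lambda^2T_n}{2\pi^2}\sim\lambda^2V(T_n).$$

In both cases $\|K\|_\infty=o(s_n\sqrt n)$. Take any sequence of densities in $\bar H_n$. By Lindeberg's theorem, every limit law of $(s_n\sqrt n)^{-1}\sum_i(K(X_i)-EK(X_i))$ is centred normal with variance at most one. By Rosenthal's inequality, each moment of these sums is bounded. The bias is $o(s_n/\sqrt n)$. Hence the maximal $q$-th moment of the error is at most $(1+o(1))m_q(s_n^2/n)^{q/2}$. Letting $\lambda\downarrow1$ proves (3.4). $\square$

### 3.3 Proof of the upper bound in Theorem 2.5

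Put $Z=2\pi K^*-1/2$ and $\tau=\tau(f)=2\pi f(0)-1/2$. It is enough to estimate $\tau$. Theorem 2.1 gives

$$E_fZ=\tau\quad(f\in H_\infty),\qquad\int gZ^2=\sigma^2\int g\quad(g\in\mathcal E_1).\tag{3.6}$$

**Lemma 3.6** *Under $f^*$, the first four moments of $Z$ are $0,\ \sigma^2,\ 0,\ \mu$.*

**Proof.** The first three follow from (3.6), applied to $f^*$ and to $g=f^*Z\in\mathcal E_1$.

For the fourth, put $\rho=1/\sqrt3$, $U=U_{\sqrt3}$ and $\Gamma(y)=e^{iy}/U(y)$. For real $y=x/2$ we have

$$2\pi K^*=\frac{\mathrm{Im}\,\Gamma}y,\qquad f^*=\frac1{4\pi|\Gamma|^2},\qquad\overline{\Gamma(y)}=\Gamma(-y).$$

Expand $(\Gamma-\bar\Gamma)^4$ and use (3.1). This gives $8(\mathrm{Im}\,\Gamma)^4/|\Gamma|^2=\mathrm{Re}\,\Xi$, where

$$\Xi(y)=\frac{\Gamma(y)^3}{\Gamma(-y)}-4\Gamma(y)^2+3\big(1+i(\rho-1)y\big)\Gamma(y)+3\rho y^2.$$

In the closed upper half-plane, $\Gamma(y)=O(1+|y|)$ and $1/\Gamma(-y)=e^{iy}U(-y)=O(1/(1+|y|))$. So $\Xi$ is analytic and $O(1+|y|^2)$ there.

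Near zero, $\Xi=\sum_k\xi_kw^k$ with $w=iy$ and real coefficients. Since $\mathrm{Re}\,\Xi=O(y^4)$ on the real line, $\xi_0=\xi_2=0$. Cauchy's theorem for $(\Xi-i\xi_1y)/y^4$ on an indented half-disc gives

$$E_{f^*}(2\pi K^*)^4=\frac1{16\pi}\int\frac{\mathrm{Re}\,\Xi(y)}{y^4}\,dy=\frac{\xi_3}{16}.$$

From $U=1-\rho w+w^2/6-\rho w^3/10+O(w^4)$ we get $\log\Gamma=(1+\rho)w+\frac{2\rho}{45}w^3+O(w^4)$. Therefore

$$\xi_3=\frac{35}6(1+\rho)^3-\frac{2\rho}{45}+\frac32(\rho-1)(1+\rho)^2=\frac{32}3+\frac{92}5\rho.$$

Finally, $2\pi K^*=Z+1/2$ gives

$$E_{f^*}Z^4=\frac{\xi_3}{16}-\frac32\sigma^2-\frac1{16}=\frac{11}{48}+\frac{2\rho}5=\mu.\qquad\square$$

Let $\mathcal Y$ be the space of real Schwartz functions whose Fourier transform vanishes on $[-1,1]$. Its elements have mean zero under every $f\in H_\infty$. The next lemma will be used to reduce the variance below $\sigma^2$ whenever $E_fZ^4$ differs from $\mu$.

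**Lemma 3.7** *For every $\eta>0$ there are $Y_1,\dots,Y_d\in\mathcal Y$ and $\delta>0$ such that every $f\in H_\infty$ with $|E_fZ^4-\mu|\ge\eta$ satisfies*

$$\tau(f)^2+\sum_{j\le d}\big(E_f[ZY_j]\big)^2\ge\delta.$$

**Proof.** Let $(Y_j)$ be dense in $\mathcal Y$ for the uniform norm. If the lemma fails, there are $g_d\in H_\infty$ such that $|E_{g_d}Z^4-\mu|\ge\eta$, $\tau(g_d)\to0$, and $E_{g_d}[ZY_j]\to0$ for every $j$.

Let $f$ be a subsequential limit given by Lemma 3.5. Then $f(0)=f^*(0)$ and $\int fZY=0$ for all $Y\in\mathcal Y$. Hence $fZ$, and so $fK^*$, belongs to $\mathcal E_1$. We show that $f=f^*$. Scheffé's lemma then gives $E_{g_d}Z^4\to\mu$ along the subsequence, a contradiction.

With $y=z/2$, the entire extensions of $f^*$ and of $k=f^*K^*$ are

$$f^*(z)=\frac{U(y)U(-y)}{4\pi},\qquad k(z)=\frac{e^{iy}U(-y)-e^{-iy}U(y)}{8\pi^2iz}.$$

By Lemma 3.1, $U(y)$ and $U(-y)$ have no common zero, so neither do $f^*$ and $k$. The identity $fk=(fK^*)f^*$ between entire functions shows that $P=f/f^*$ is entire.

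As $|z|\to\infty$,

$$y^2U(y)U(-y)=2+\cos z+O(e^{|\mathrm{Im}z|}/|z|).$$

For large integers $j$, the right side has modulus at least $e^{|\mathrm{Im}z|}/4$ on the contour $\max(|\mathrm{Re}z|,|\mathrm{Im}z|)=2\pi j$. Since $f(z)=O(e^{|\mathrm{Im}z|})$, we get $P=O(j^2)$ on this contour, so $P$ is a polynomial. On the real line $Pf^*$ is integrable and $f^*\ge C^{-1}(1+x^2)^{-1}$. Thus $P$ is constant, and $P(0)=1$. $\square$

Let now $Y_1,\dots,Y_d$ be any bounded functions with mean zero under every $f\in H_\infty$, and let $\alpha,\gamma\ge0$. Define

$$\hat\tau=\frac1n\sum_iZ(X_i)-\frac\alpha{n(n-1)}\sum_{j\le d}\sum_{i\ne k}(ZY_j)(X_i)Y_j(X_k)-\frac\gamma{n^{3/2}}\sum_iZ^3(X_i).$$

Put $c_j=E_f[ZY_j]$ and write $ZY_j=c_j+(ZY_j-c_j)$. The second part produces a degenerate U-statistic. It has second moment $O(n^{-2})$ and is orthogonal to constants and to functions of a single observation. Hence, uniformly on $H_\infty$,

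$$nE_f(\hat\tau-\tau)^2=\mathrm{Var}_f\Big(Z-\alpha\sum_jc_jY_j-\frac\gamma{\sqrt n}Z^3\Big)+\gamma^2(E_fZ^3)^2+O(1/n).\tag{3.7}$$

Fix a small $\eta>0$. We make two choices of the parameters.

*First choice, for $|E_fZ^4-\mu|\ge\eta$.* Take the $Y_j$ of Lemma 3.7, $\gamma=0$, and $0<\alpha\le1$ with $\alpha\sum_j\|Y_j\|_\infty^2\le1$. By (3.6) and the Cauchy–Schwarz inequality, (3.7) is at most

$$\sigma^2-\tau^2-\alpha\sum_jc_j^2+O(1/n)\le\sigma^2-\alpha\delta+O(1/n).\tag{3.8}$$

*Second choice, for $|E_fZ^4-\mu|\le2\eta$.* Take $d=1$ and $Y_1=Z^2-\sigma^2$, which has mean zero by (3.6). Put

$$\alpha=(\mu-\sigma^4+2\eta)^{-1},\qquad\gamma=(\mu+3\eta)^{-1/2},\qquad Q=\tau^2+\alpha c_1^2.$$

Then $E_fY_1^2\le1/\alpha$, and

$$\mathrm{Var}_f(Z-\alpha c_1Y_1)\le\sigma^2-Q,$$

$$(E_fZ^3)^2=(\sigma^2\tau+c_1)^2\le(\mu+2\eta)Q,$$

$$\mathrm{Cov}_f(Z-\alpha c_1Y_1,Z^3)\ge\mu-2\eta-C\sqrt Q.$$

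So (3.7) is at most

$$\sigma^2-\frac{2\gamma(\mu-2\eta)}{\sqrt n}-\eta\gamma^2Q+C\sqrt{Q/n}+O(1/n)\le\sigma^2-\frac{2\gamma(\mu-2\eta)}{\sqrt n}+O(1/n).\tag{3.9}$$

To choose between the two, compute the mean of $Z^4$ over the first $\ell=\lceil n^{1/4}\rceil$ observations. If it lies within $3\eta/2$ of $\mu$, apply the second estimator to the remaining observations. Otherwise apply the first.

By Hoeffding's inequality [15], this mean is within $\eta/2$ of $E_fZ^4$, except on an event of probability at most $2e^{-\ell/C}$. Outside that event the selected estimator satisfies its bound, (3.8) or (3.9), with $n-\ell$ in place of $n$. Both estimators are bounded, and $1/(n-\ell)=1/n+o(n^{-3/2})$. The maximal risk for $\tau$ is therefore at most

$$\frac{\sigma^2}n-\frac{2(\mu-2\eta)}{\sqrt{\mu+3\eta}}\,n^{-3/2}+o(n^{-3/2}).$$

Let $\eta\to0$ and divide by $4\pi^2$. $\square$

## 4 Lower bounds

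We use the Hájek–Le Cam asymptotic minimax theorem ([13]; [21], Theorem 3.11.5) in the following form.

**Lemma 4.1** *Let $f$ be a density. Let $Z_n$ satisfy $\int fZ_n=0$, $\int fZ_n^2=1$ and $\|Z_n\|_\infty=o(\sqrt n)$. Put*

$$f_{n,h}=f\cdot(1+hZ_n/\sqrt n).\tag{4.1}$$

*For each real $h$, the laws of the sample under $f_{n,h}$ and under $f$ are mutually contiguous. For any estimators $\hat h_n$,*

$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|h|\le b}E_{f_{n,h}}|\hat h_n-h|^q\ge m_q.$$

**Proof.** Under $f$, the sum $\Delta_n=n^{-1/2}\sum_iZ_n(X_i)$ is asymptotically standard normal by Lindeberg's theorem. Also $n^{-1}\sum_iZ_n^2(X_i)\to1$ in probability, by Chebyshev's inequality. The log-likelihood ratio is therefore $h\Delta_n-h^2/2+o_P(1)$. This is local asymptotic normality with unit information. It implies contiguity, and the cited theorem gives the inequality. $\square$

**Proof of the lower bound in Theorem 2.3.** Again we may assume that $T_n\to T\in[1,\infty]$. We take $f=f_r$ and construct $Z_n$ as in Lemma 4.1, with the additional properties

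$$f_rZ_n\in\mathcal E_{T_n},\qquad\|f_rZ_n\|_1=O(T_n^{-1/2}).\tag{4.2}$$

If $\beta_n$ is finite, Lemma 3.4 and $T_n^{\tilde\beta_n}=\sqrt n$ then give

$$N_{\beta_n}(f_{n,h})\le\varepsilon_{\beta_n}(1+C|h|).$$

If $\beta_n=\infty$, then $f_{n,h}\in\mathcal E_1$. In either case, for every $b$ and all large $n$, the densities $f_{n,h}$ with $|h|\le b$ belong to $H_{\beta_n}$.

We have $f_{n,h}(0)=f_r(0)+hd_n/\sqrt n$, where $d_n=f_r(0)Z_n(0)$. By Lemma 4.1, the minimax $q$-th moment of the error is at least

$$(1+o(1))\,m_q\,(d_n^2/n)^{q/2}.\tag{4.3}$$

*Case $T<\infty$.* Put

$$Z_n=\frac{K_{T_n,r}-f_r(0)}{\sqrt{v(T_n,t(r))}}.\tag{4.4}$$

These functions are uniformly bounded. By (2.4) and Lemma 3.3 they have all the required properties, and $d_n=v(T_n,t(r))^{1/2}$. With $r=r_T$ we get $d_n^2\to V(T)$, and (4.3) is the required bound.

*Case $T=\infty$.* Fix $\varepsilon>0$. Choose a Schwartz function $g\in\mathcal E_1$ with

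$$\int g=0,\qquad g(0)^2\ge(1-\varepsilon)\|g\|_2^2/\pi>0.$$

It suffices to take for $\mathcal Fg$ a smooth even approximation of the indicator of $[-1,1]$ that vanishes at $0$. Put

$$Z_n(x)=a_n\sqrt{T_n}\,g(T_nx)/f_r(x),\qquad a_n^{-2}=\int\frac{g(u)^2}{f_r(u/T_n)}\,du.$$

Since $f_r(x)\ge C^{-1}(1+x^2)^{-1}$, we have $a_n^2\to f_r(0)/\|g\|_2^2$ and $\|Z_n\|_\infty=O(\sqrt{T_n})=o(\sqrt n)$. Condition (4.2) holds by scaling. Finally,

$$d_n^2=a_n^2T_ng(0)^2\ge(1-\varepsilon+o(1))\,t(r)\,\frac{T_n}{2\pi^2}.$$

By (2.2), $V(T_n)\sim T_n/(2\pi^2)$. Let $\varepsilon\to0$ and $r\to0$, so that $t(r)\to1$. Together with (3.4), this proves Theorem 2.3. $\square$

**Proof of the lower bound in Theorem 2.5.** By Lemma 3.3, the densities

$$f^*\cdot(1+\theta Z),\qquad|\theta|<1/\|Z\|_\infty,\tag{4.5}$$

belong to $H_\infty$, and they have $\tau=\sigma^2\theta$. By Lemma 3.6, their Fisher information near $\theta=0$ is

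$$I(\theta)=\int\frac{f^*Z^2}{1+\theta Z}=\sigma^2+\mu\theta^2+O(|\theta|^3).$$

We use the van Trees inequality [10]. For a smooth prior with compact support in the parameter interval and Fisher information $J$, it states that the Bayes quadratic risk for $\theta$ is at least $1/(nEI(\theta)+J)$.

Fix $\eta>0$. Smooth truncation of the standard normal density gives a compactly supported variable $\zeta$ whose second moment and Fisher information are both at most $1+\eta$. Take the law of $(n\mu)^{-1/4}\zeta$ as prior. The Bayes risk for $\tau$ is then at least

$$\frac{\sigma^4}{n\sigma^2+2(1+\eta)\sqrt{n\mu}+O(n^{1/4})}=\frac{\sigma^2}n-\frac{2(1+\eta)\sqrt\mu}{n^{3/2}}+o(n^{-3/2}).$$

Let $\eta\to0$ and divide by $4\pi^2$. $\square$

## 5 Adaptivity

We need the uniqueness part of Hájek's theorem ([13], Theorem 4.1). Let a one-parameter model be locally asymptotically normal at $\theta=0$, with score $Z$ and information $\sigma^2>0$. Suppose that

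$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{|\theta|<\delta}E_\theta|\sqrt n(\hat\theta_n-\theta)|^q\le m_q\sigma^{-q}.$$

The theorem states that then $\hat\theta_n=(n\sigma^2)^{-1}\sum_iZ(X_i)+o_P(n^{-1/2})$ under $\theta=0$.

**Proof of Theorem 2.6.** In the three cases, $T_n$ tends to $T=1$, $T=e^{1/(2c)}$ and $T=\infty$ respectively. Theorem 2.3 gives $\liminf\mathcal A_n\ge1$. Since $\psi_{n,\beta}\ge\psi_{n,\infty}$ for all $\beta$, inequality (3.4) gives, for finite $T$,

$$\limsup\mathcal A_n\le\big(V(T)/V(1)\big)^{q/2}.$$

This proves part 1 and the upper bound in part 2.

Let $1<T<\infty$, and let $\hat f_n$ satisfy $\limsup R_{n,\infty}(\hat f_n,\psi_{n,\infty},H_\infty)\le1$. Apply Hájek's theorem in the model (4.5) to $\hat\theta_n=(2\pi\hat f_n-1/2)/\sigma^2$. It gives $\hat f_n=f_n^*+o_P(n^{-1/2})$ under $f^*$.

Consider the densities (4.1) with $f=f^*$, and with $Z_n$ given by (4.4) for $r=\sqrt3$. They belong to $H_{\beta_n}$ for large $n$. The function $f^*\cdot(K^*-f^*(0))$ lies in $\mathcal E_1$ and has integral zero. So (2.4) and (3.2) give

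$$\mathrm{Cov}_{f^*}(K^*,Z_n)=\frac{v(1,1/2)}{\sqrt{v(T_n,1/2)}}.$$

By Le Cam's third lemma, $\sqrt n(\hat f_n-f_{n,h}(0))$ is asymptotically normal under $f_{n,h}$, with mean

$$h\,\frac{v(1,1/2)-v(T,1/2)}{\sqrt{v(T,1/2)}}=-\frac{h\,(T-1)}{4\pi^2\sqrt{v(T,1/2)}}.$$

As $h$ is arbitrary, Fatou's lemma gives $R_{n,\beta_n}(\hat f_n,\psi_{n,\beta_n},H_{\beta_n})\to\infty$.

Suppose that $\mathcal A_n\to1$ along a subsequence. Take estimators attaining $\mathcal A_n+o(1)$ along it, and estimators that are asymptotically minimax on $H_\infty$ for the other values of $n$. This sequence contradicts what we have just shown. Part 2 is proved.

Finally let $T=\infty$, and suppose that $R_{n,\infty}(\hat f_n,\psi_{n,\infty},H_\infty)$ is bounded along a subsequence. Along it, under $f_r$,

$$\hat f_n-f_r(0)=O_P(n^{-1/2})=o_P(\psi_{n,\beta_n}).$$

By contiguity, the same holds under the densities $f_{n,h}\in H_{\beta_n}$ constructed in Section 4 for $T=\infty$. These satisfy $|f_{n,h}(0)-f_r(0)|\ge|h|\psi_{n,\beta_n}/C$, with $C$ independent of $h$. Hence the lower limit of $R_{n,\beta_n}(\hat f_n,\psi_{n,\beta_n},H_{\beta_n})$ along the subsequence is at least $(|h|/C)^q$, for every $h$. So $\mathcal A_n$ has no bounded subsequence, which is part 3. $\square$
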